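# Communication Limits for Minimax and Adaptive Covariance Estimation on a Lattice Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Yuan found the minimax rates, in operator norm, for estimating the covariance of $p$ subgaussian variables on a lattice from $n$ pooled observations. We determine how far the movement of data can be reduced before these rates are lost. Each site keeps its own record, exchanges at most $B$ bits with each neighbor, and reports its own row of the covariance operator. For lattices of fixed dimension $d$ and arbitrary shape, and for every nonincreasing decay sequence, we prove a lower bound that allows unlimited interaction. One protocol matches it within a power of $\log(np)$ without knowing the decay.

For polynomial decay of order $\alpha$, on a cubic lattice that is sufficiently large but of size polynomial in $n$, there is a phase transition at $\alpha=d^2/2$. Below it, $n$ bits per edge are necessary and sufficient for the pooled rate, up to logarithms. Above it, a strictly larger power of $n$ is needed, and we find that power. For exponential decay on a large cubic lattice we obtain the rate up to constants, provided the $\log p$ term does not dominate.

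**Keywords:** Adaptive estimation, communication constraint, covariance operator, lattice graph, minimax lower bound, operator norm, phase transition.

## 1 Introduction

Data indexed by a lattice are often stored on that lattice. In a sensor array or a mesh of processors, each record stays where it was measured and the edges are communication links. A covariance involves two sites, so estimating it requires moving data. Cai and Yuan (2016) obtained the optimal rates when all records are pooled. We ask how much communication these rates require, and what can be achieved with less.

Let $\mathcal G=\prod_{l=1}^d\{1,\dots,q_l\}$, where $q_1\le\dots\le q_d$ and $p=q_1\cdots q_d\ge2$. Let $D$ be the $\ell_1$ distance, and join sites at distance one by an edge. For a nonincreasing sequence $M\ge a_1\ge a_2\ge\dots\ge0$, let $\mathcal P(\{a_k\})$ be the set of laws of centered fields $X$ on $\mathcal G$, with covariance $\Sigma=(\sigma(s,t))$, such that

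$$
\mathbb E e^{\langle u,X\rangle}\le e^{M_0\|u\|^2/2},\qquad \sum_{t:D(s,t)\ge k}|\sigma(s,t)|\le a_k \tag{1}
$$

for all $u$, $s$ and $k\ge1$. Up to the values of the constants, this is the class of Cai and Yuan. An unknown mean can be removed at each site by differencing pairs of observations.

Let $X_1,\dots,X_n$ be independent copies of $X$. Site $t$ holds $X_1(t),\dots,X_n(t)$. A *$B$-protocol* follows a fixed schedule of one-bit transmissions between neighbors, in which every edge is used at most $B\ge1$ times. Each bit may depend on the sender's record, on all bits it has received, and on a shared random seed. Relaying and interaction are unrestricted. At the end, site $s$ reports the row $\hat\Sigma(s,\cdot)$. With $\|\cdot\|$ the operator norm, put

$$
R(n,B)=\inf_{B\text{-protocols}}\ \sup_{\mathcal P(\{a_k\})}\mathbb E\|\hat\Sigma-\Sigma\|^2 .
$$

Write $v(k)=\prod_l\min\{k,q_l\}$ and $\Lambda=\log(2np)$. Constants $c,C$, and those implied by $\asymp$, depend only on $d,M_0,M$ and on any further constants named in a statement.

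**Theorem 1.** *Define*

$$
\psi=\frac1n+\max_{1\le h\le k\le q_d}\min\left\{\frac{a_k^2}{v(h)},\ v(k)\Big(\frac1n+\frac hB\Big)\right\}. \tag{2}
$$

*Then $c\psi\le R(n,B)\le C\Lambda^{10}\psi$. The lower bound holds for Gaussian fields. The upper bound is attained by a protocol that uses $M_0$ and $M$ but not the sequence $\{a_k\}$.*

In (2), $k$ is the range of the least favorable covariances and $v(h)$ is, up to constants, their rank. With pooled data the maximum occurs at $h=1$. With limited communication, higher rank can be harder, and this produces a second exponent.

**Corollary 1.** *Let $a_k=Mk^{-\alpha}$ with $\alpha>0$, and let $q_1=\dots=q_d\ge n^{1/(2\alpha+d)}$. Then*

$$
\psi\asymp n^{-\frac{2\alpha}{2\alpha+d}}+B^{-\beta},\qquad
\beta=\begin{cases}\dfrac{2\alpha}{2\alpha+d},&\alpha\le d^2/2,\\[2mm] \dfrac{2\alpha+d}{2\alpha+2d+1},&\alpha\ge d^2/2.\end{cases} \tag{3}
$$

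*Suppose also that $\log p=O(\log n)$, and set*

$$
B_*=n^{1+(2\alpha-d^2)_+/(2\alpha+d)^2}.
$$

*The pooled rate $n^{-2\alpha/(2\alpha+d)}$ is unattainable if $B=o(B_*)$. It is attained, with no logarithmic loss, if $B\ge B_*(\log n)^{10/\beta}$.*

The transition occurs at $\alpha=1/2$, $2$ and $9/2$ in dimensions one, two and three. On a path with $\alpha=3/2$, for example, a budget of order $n^{9/8}$ is necessary although each site holds only $n$ numbers.

The optimal budget cannot be reached by a general-purpose implementation of the blockwise banding estimator of Cai and Yuan. By Proposition 1 below, such an implementation needs order $n^{1+1/(2\alpha+d)}$ bits per edge. This exceeds $B_*$ by a power of $n$ for every $\alpha$ and $d$.

For exponential decay the rate itself is a matter of logarithms, so a sharper result is needed.

**Theorem 2.** *Let $a_k=M\exp(-\alpha_0k^\alpha)$ with $\alpha_0,\alpha>0$. Suppose $n\wedge B\ge3$, and put $b_0=\{\log(n\wedge B)\}^{1/\alpha}$. If $q_1=\dots=q_d\ge b_0$ and $\log p\le M_1b_0^d$ for a constant $M_1$, then*

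$$
R(n,B)\asymp \frac{b_0^d}{n}+\frac{b_0^{d+1}}{B}.
$$

The pooled theory was developed by Cai, Zhang and Zhou (2010) and Cai and Yuan (2012, 2016). Al-Ghattas et al. (2024) extended it to continuous domains, and Sun, Chen and Qiu (2026) to more general tensor covariances. For variables held by different parties, Hadar et al. (2019) determined the communication cost of one correlation. Their inequality is the information-theoretic input to our lower bound. The closest work is that of Rahmani, Yassaee and Aref (2025), who treat unstructured covariance matrices, both with a central server and with two interacting parties. Tan and Han (2026) study sparsity under Frobenius loss with one-shot messages.

Reducing a network to two parties by a cut is classical (Tiwari, 1987), and many cuts are combined by Chattopadhyay, Radhakrishnan and Rudra (2014). The case $h=k$ of our lower bound is close to applying the two-party bound of Rahmani et al. across one cut. For $h<k$ we spread a low-rank perturbation over many tiles and add up the errors forced by their boundaries. The matching protocol shows that nothing else in (1), sparse or dense, is harder by more than logarithmic factors.

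Section 2 proves the lower bounds and states the two tools behind the upper bound. Section 3 constructs the adaptive protocol. Section 4 discusses the scope of the results, and Section 5 contains the remaining proofs.

## 2 Optimal Rates of Convergence

We write $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathcal I$ for mutual information. We often use that the operator norm of a symmetric matrix is at most its largest absolute row sum.

### 2.1 Minimax Lower Bounds

In a two-party protocol, the *view* of a party consists of its data, the seed and all exchanged bits. The next lemma is a vector form of the inequality of Hadar et al. (2019).

**Lemma 1.** *Let $(Y,Y')$ be centered, nondegenerate and jointly Gaussian, with canonical correlations at most $\rho$. Two parties hold the respective components of $n$ independent copies and exchange $L$ bits. Let $P$ be the law of either view. Let $P_0$ be its law when $Y$ and $Y'$ are independent with the same marginals. Then $\mathrm{KL}(P\,\|\,P_0)\le\rho^2L$.*

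**Theorem 3.** *Every $B$-protocol has maximum risk at least $c\psi$ over the Gaussian laws in $\mathcal P(\{a_k\})$. This remains true if each row is reported by an arbitrary site fixed in advance.*

*Proof.* After rescaling we may take $M_0=2$. The bound $c/n$ follows from the usual two-point argument for one variance. Now fix $1\le h\le k\le q_d$ with $a_k>0$.

*Geometry.* Let $k'$ and $h'$ be the largest powers of two not exceeding $\max\{1,k/(2d)\}$ and $\max\{1,h/(2d)\}$, respectively. If $q_l\le h'$, put $h_l=k_l=q_l$. Otherwise put $h_l=h'$, and let $k_l$ be the largest power of two not exceeding $\min\{k',q_l\}$. Then $h_l$ divides $k_l$, and $2k_d\le q_d$.

Take two disjoint boxes $I,J$ with sides $k_l$, adjacent in the last direction. Their union has diameter at most $k$. Divide $I$ into tiles with sides $h_l$. The volume $m$ of a box and the volume $r$ of a tile satisfy

$$
m\asymp v(k),\qquad r\asymp v(h).
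$$

A tile spans the lattice in every direction with $q_l\le h'$. Hence at most $2dr/h'\le Cr/h$ edges leave it.

*The prior.* Split $J$ into $r$ groups of size $m/r$. Let $V\in\mathbb R^{J\times r}$ have their normalized indicators as columns, so that $V^{\mathsf T}V=\mathrm{Id}$. Let $\Xi\in\{-1,1\}^{I\times r}$ have independent uniform signs. Let $\Sigma$ agree with the identity except for

$$
\Sigma_{IJ}=\Sigma_{JI}^{\mathsf T}=\theta\,\Xi V^{\mathsf T},\qquad
\theta^2=c_0\min\Big\{\frac{a_k^2}{rm},\ \frac1n+\frac hB\Big\}.
$$

Each entry of $\Sigma_{IJ}$ has modulus $\theta\sqrt{r/m}$. For small $c_0$, all off-diagonal absolute row sums are therefore at most $\theta\sqrt{rm}\le\min\{a_k,1/2\}$. Thus the spectrum of $\Sigma$ lies in $[1/2,3/2]$. Since no covariance has range above $k$, the law $N(0,\Sigma)$ satisfies (1).

*Information about one tile.* Fix a tile $Q$. Let $\Xi_Q$ be the corresponding $r\times r$ submatrix, and condition on the remaining rows $\Xi_{-Q}$. One party simulates the sites in $Q$ and another simulates all other sites. They exchange at most $CrB/h$ bits.

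The marginal law of each party's data does not depend on $\Xi_Q$. Their canonical correlations $\rho_j$ satisfy

$$
\max_j\rho_j^2\le2\theta^2\|\Xi_Q\|^2\le\tfrac12,\qquad \sum_j\rho_j^2\le2\theta^2r^2 .
$$

Let $O$ be either view. Mutual information is at most the average divergence from any fixed law, and we use the law with $\Xi_Q=0$. Recall that $\mathbb E\|\Xi_Q\|^2\le Cr$ (Vershynin, 2018, Theorem 4.4.5). Lemma 1 then gives

$$
\mathcal I(\Xi_Q;O\mid\Xi_{-Q})\le C\theta^2r^2B/h .
$$

Even for the pooled data, the divergence is only $-\frac n2\sum_j\log(1-\rho_j^2)\le2n\theta^2r^2$. Consequently, for small $c_0$,

$$
\mathcal I(\Xi_Q;O\mid\Xi_{-Q})\le C\theta^2r^2\min\{n,B/h\}\le r^2/8. \tag{4}
$$

*Adding the tiles.* Put $\hat\Xi=\hat\Sigma_{IJ}V/\theta$. Each row of $\hat\Xi$ is known to one site, so it is a function of one of the two views. For a uniform sign $\xi$ and an estimate $\hat\xi$ based on any variable $T$, Pinsker's inequality yields

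$$
\mathbb E(\hat\xi-\xi)^2\ge1-\mathbb E\{\mathbb E(\xi\mid T)^2\}\ge1-2\mathcal I(\xi;T).
$$

Apply this with $T=(O,\Xi_{-Q})$. The signs are independent, so for each view their individual informations sum to at most (4). Hence

$$
\mathbb E\|\hat\Xi_Q-\Xi_Q\|_{\rm F}^2\ge r^2-2(r^2/8+r^2/8)=r^2/2 .
$$

There are $m/r$ tiles, and $\|V\|_{\rm F}^2=r$. Therefore

$$
\mathbb E\|\hat\Sigma-\Sigma\|^2\ge\frac{\theta^2}{r}\,\mathbb E\|\hat\Xi-\Xi\|_{\rm F}^2\ge\frac{\theta^2m}{2}.
$$

Up to a constant, this is the term indexed by $(h,k)$ in (2). ∎

A variant of the argument gives the cost of banding.

**Proposition 1.** *Let $q_1=\dots=q_d\ge b\ge1$. Over centered Gaussian laws with $\|\Sigma\|\le M_0$ and $\sigma(s,t)=0$ for $D(s,t)>b$, every $B$-protocol has maximum risk at least $c\min\{1,b^{d+1}/B\}$.*

*Proof.* Take $h=k=b$ above, so that $r=m$ and we may take $V=\mathrm{Id}$. Choose $C_2$ so that $E=\{\|\Xi\|\le C_2\sqrt m\}$ has probability at least $7/8$. Use $\Sigma_{IJ}=\theta\Xi1_E$ with $\theta^2=c_0\min\{1/m,b/B\}$. The spectral bounds and (4) still hold, so $\mathbb E\|\hat\Xi-\Xi\|_{\rm F}^2\ge m^2/2$. It follows that $\mathbb E\|\hat\Xi-\Xi1_E\|_{\rm F}^2\ge m^2/4-m^2/8$, and the risk is at least $\theta^2m/8$. ∎

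Take the optimal block side $b\asymp n^{1/(2\alpha+d)}$, and suppose $\log p=O(b^d)$. Blockwise banding has risk $O(b^d/n)$ on the laws of Proposition 1. A protocol that reproduces it to this accuracy on all those laws therefore needs $B\ge cnb$ for large $n$. To do better, a protocol must use the smallness of the row sums in (1) inside the band as well as outside it.

### 2.2 Upper Bounds

Our protocol accesses blocks of the sample covariance through their products with matrices, usually thin ones. Computing such products by aggregation is familiar from decentralized power iteration (Scaglione, Pagliari and Krim, 2008). On a lattice, the part of the cost that grows with the sample size can be shared: $v(h)$ columns cost only $h$ times as much as one.

**Lemma 2.** *Let $H\subseteq\mathcal G$ be a box with sides $\min\{4k,q_l\}$, let $1\le h\le k$, and let $N\ge v(h)$. Suppose the columns of an $N\times m$ integer matrix $Y$ are stored at distinct sites of $H$, and an $m\times r$ integer matrix $Z$ is known throughout $H$. Then all sites of $H$ can learn $Y^{\mathsf T}YZ$ on a fixed schedule in which each edge of $H$ carries at most*

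$$
C\{hN(1+r/v(h))+rm\}
$$

*integers. If $y,z\ge1$ bound the entries of $Y,Z$ in modulus, these integers have modulus at most $Nmy^2z$.*

Let $\mathcal A_a$ be the set of symmetric $m\times m$ matrices whose absolute row sums are at most $a$. An *$\eta$-accurate query* to a matrix $S$ submits $Z$ and receives $U$ with $\|U-SZ\|_{\rm F}\le\eta\|Z\|_{\rm F}$.

**Lemma 3.** *Let $m\ge2$ and $a,\varepsilon>0$, and let*

$$
\ell=\max\{2,\lceil\log m\rceil\},\qquad r\ge(a/\varepsilon)^2\log m,\qquad \eta=\frac{\varepsilon^2}{4\ell\sqrt m\,(a+\varepsilon)} .
$$

*There is a randomized algorithm that makes a fixed number $T\le C\ell^2\log(2+a/\varepsilon)$ of adaptive $\eta$-accurate queries, each with $r$ columns, and returns $\hat A\in\mathcal A_a$. If $S$ is symmetric and $\|S-A\|\le\varepsilon$ for some $A\in\mathcal A_a$, then*

$$
\mathbb P\{\|\hat A-A\|>C_1\varepsilon\}\le CTe^{-cr}.
$$

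*All constants here are universal, and $C_1\ge2$.*

A matrix in $\mathcal A_a$ can have all of its singular values equal to $a$. Lemma 3 shows that it can still be learned with about as many products as a matrix of rank $(a/\varepsilon)^2$. This is the rank that appears in the lower bound.

## 3 Adaptive Estimation

### 3.1 The Protocol

**Blocks.** As in Cai and Yuan (2012, 2016), blocks grow with their distance from the diagonal. We use the standard dyadic partition of hierarchical matrices (Hackbusch, 1999).

For $k=1,2,4,\dots$, cut $\mathcal G$ into aligned cubes of side $k$, truncated at the boundary, and call them $k$-cells. Two cells are *neighbors* if their indices differ by at most one in each coordinate. A *block of level $k$* is a pair $\{I,J\}$ of distinct $k$-cells whose parent $2k$-cells are neighbors and which, if $k\ge2$, are not themselves neighbors.

Every pair of distinct sites belongs to exactly one block. A block of level $k$ has $k\le q_d$ and $D(I,J)\ge k$. Each cell belongs to at most $6^d$ blocks of its level.

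Assign to each block a *host*, a box containing $I\cup J$ with sides $\min\{4k,q_l\}$. At each level, an edge lies in a bounded number of hosts. The task of the host is to estimate

$$
A=\begin{pmatrix}0&\Sigma_{IJ}\\ \Sigma_{JI}&0\end{pmatrix}\in\mathcal A_{a_k},\qquad m=|I|+|J|\le2v(k).
$$

**Quantization.** Each observation is truncated to $[-\tau,\tau]$, where $\tau=C\sqrt\Lambda$ with $C$ large. It is then rounded toward zero to a multiple of $1/\lceil2\tau np\rceil$.

**Candidates.** Fix a large constant $C_0\ge\max\{1,M\}$ and then a small constant $c_1$. Put $B_0=c_1B/\Lambda^7$. For $h=1,2,4,\dots,k$, define

$$
n_h=\min\{n,B_0/h\},\qquad \varepsilon_h=C_0\sqrt{\frac{v(k)+\Lambda}{n_h}},\qquad
\bar a_h=\begin{cases}\min\{M,\sqrt{v(h)}\,\varepsilon_h\},&h<k,\\ M,&h=k.\end{cases}
$$

If $n_h<v(k)+\Lambda$, set $\hat A_h=0$. Otherwise let $S_h$ be the uncentered sample version of $A$ based on the first $\lfloor n_h\rfloor$ quantized observations, and put

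$$
r_h=\lceil(\bar a_h/\varepsilon_h)^2\log m+C_0\Lambda\rceil .
$$

If $r_h<m$, obtain $\hat A_h$ by applying Lemma 3 to $S_h$ with parameters $(\bar a_h,\varepsilon_h,r_h)$. If $r_h\ge m$, compute $S_h$ by multiplying it with the identity, and let $\hat A_h$ be a nearest point of $\mathcal A_{\bar a_h}$ in operator norm.

All products are computed by Lemma 2 with parameter $h$. The sites of the host share the seed and receive every answer. They therefore form the same queries and the same candidates.

**Selection.** Larger $h$ allows more columns but fewer observations. We choose between them by the method of Lepski (1990). From the list $0,\hat A_1,\hat A_2,\hat A_4,\dots,\hat A_k$, select the first matrix that is within $2C_1\varepsilon_h$ of $\hat A_h$ for every later candidate $\hat A_h$. Its $I\times J$ and $J\times I$ parts are the corresponding parts of $\hat\Sigma$.

Finally, site $t$ sets $\hat\sigma(t,t)=\min\{M_0,n^{-1}\sum_iX_i(t)^2\}$.

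### 3.2 Adaptivity

**Theorem 4.** *The procedure above is a $B$-protocol. Simultaneously for all nonincreasing $\{a_k\}$ with $a_1\le M$,*

$$
\sup_{\mathcal P(\{a_k\})}\mathbb E\|\hat\Sigma-\Sigma\|^2\le
\frac{C\Lambda}{n}+C\Bigg(\sum_{k}\min\Big\{a_k,\sqrt{\frac{v(k)+\Lambda}{n}}\Big\}\Bigg)^2+C\Lambda^{10}\phi, \tag{5}
$$

*where the sum is over powers of two not exceeding $q_d$, and*

$$
\phi=\max_{1\le h\le k\le q_d}\min\{a_k^2/v(h),\ v(k)h/B\}.
$$

The proof is in Section 5. The middle term of (5) is at most $C\Lambda^3\psi$, and $\phi\le\psi$. Theorems 3 and 4 therefore give Theorem 1.

*Proof of Corollary 1.* Since $2\alpha(2\alpha+2d+1)-(2\alpha+d)^2=2\alpha-d^2$, the number $\beta$ is the smaller of the two fractions in (3). Bounding a minimum by a weighted geometric mean gives

$$
\min\{k^{-2\alpha}h^{-d},\,k^dh/B\}\le B^{-\beta}\,(k/h)^{(2\alpha+d)\beta-2\alpha}\;h^{(2\alpha+2d+1)\beta-(2\alpha+d)}\le B^{-\beta}.
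$$

Thus $\phi\le CB^{-\beta}$. Also $\min\{k^{-2\alpha},k^d/n\}\le n^{-2\alpha/(2\alpha+d)}$, which gives the upper bound in (3).

For the lower bound, the choice $h=1$, $k=\lfloor(n\wedge B)^{1/(2\alpha+d)}\rfloor$ gives $\psi\ge c(n\wedge B)^{-2\alpha/(2\alpha+d)}$. The choice $h=k=\lfloor B^{1/(2\alpha+2d+1)}\rfloor$ gives $\psi\ge cB^{-(2\alpha+d)/(2\alpha+2d+1)}$ when $k\le q_d$. When $k>q_d$, this last power of $B$ is below $1/n$, so the bound holds anyway. This proves (3).

Since $B_*^{-\beta}=n^{-2\alpha/(2\alpha+d)}$, the claim for $B=o(B_*)$ follows. Finally, the sum in (5) is at most $Cn^{-\alpha/(2\alpha+d)}+C\Lambda^{3/2}n^{-1/2}$. Together with $\phi\le CB^{-\beta}$ and $\Lambda=O(\log n)$, this proves the last claim. ∎

## 4 Discussions

With pooled data, the main term of the rate depends on the lattice through the volume $v(k)$. With limited communication it also depends on the ratio $h$ of volume to boundary.

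On a cubic lattice with polynomial decay, the laws used in Theorem 3 satisfy $|\sigma(s,t)|\le CD(s,t)^{-\alpha-d}$ for $s\ne t$. The exponents in (3) therefore cannot be improved by assuming entrywise decay.

Three limitations remain. We have not determined the exact logarithmic factor in Theorem 1. The lower bound requires each row to be reported at a single site, and does not cover an estimate left as a sum of pieces held at different sites. Finally, the schedule is fixed, so information cannot be conveyed by the timing of messages.

## 5 Proofs

We use two standard facts. First, suppose an $m$-dimensional vector satisfies the moment condition in (1), and let $S$ be its second-moment matrix from $N$ observations. Then, with probability at least $1-Ce^{-x}$,

$$
\|S-\mathbb ES\|\le C\Big(\sqrt{\frac{m+x}{N}}+\frac{m+x}{N}\Big) \tag{6}
$$

(Wainwright, 2019, Theorem 6.5).

The second is a *routing bound*. In a box with $w$ sites and longest side $L$, join each ordered pair of sites by the path that corrects the coordinates in the order $1,\dots,d$. Then each edge lies on at most $wL$ paths. Indeed, an edge in direction $l$ fixes the first $l-1$ coordinates of the destination and the last $d-l$ coordinates of the source.

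### 5.1 Proof of Theorem 4

#### 5.1.1 Communication

Consider one block and one $h$ with $n_h\ge v(k)+\Lambda$. A product $S_hZ$ requires two applications of Lemma 2, with the rows of $Z$ in $I$ or in $J$ set to zero.

To answer a query of Lemma 3, the sites normalize $Z$ in Frobenius norm, round it to a grid, multiply exactly in integer arithmetic, and rescale. We have $\|S_h\|\le p\tau^2$, $n^{-1/2}\le\varepsilon_h\le C_0$ and $\bar a_h\le M$. Integers of $C\Lambda$ bits therefore give the required accuracy $\eta$.

The number of columns is $r=\min\{r_h,m\}$. It satisfies

$$
r\le C\Lambda v(h),\qquad rm\le C\Lambda n_h .
$$

The first bound follows from $\bar a_h^2\le v(h)\varepsilon_h^2$ if $h<k$, and from $m\le2v(k)$ if $h=k$. The second follows from $(M/\varepsilon_h)^2\le n_h/v(k)$ and $m\le2v(k)\le2n_h$.

By Lemma 2, one query costs at most $C\Lambda^2hn_h\le C\Lambda^2B_0$ bits per edge. There are at most $C\Lambda^3$ queries per candidate, $C\Lambda$ candidates per block, and $C\Lambda$ hosts containing any edge. The total is at most $C\Lambda^7B_0$, which is at most $B$ for small $c_1$.

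#### 5.1.2 Error in one block

With probability at least $1-e^{-5\Lambda}$ no observation is truncated. Rounding then changes each $S_h$ by at most $1/n$ in operator norm.

There are at most $Cp^2\Lambda$ candidates in all. Apply (6) with $x=5\Lambda$, and then apply Lemma 3 conditionally on the data. For large $C_0$ we obtain an event $\mathcal E$, of probability at least $1-Ce^{-2\Lambda}$, on which every block satisfies

$$
\|\hat A_h-A\|\le C_1\varepsilon_h\quad\text{for all }h\text{ with }\bar a_h\ge a_k . \tag{7}
$$

For a candidate set to zero, (7) holds because $\varepsilon_h\ge C_0\ge M$. For one obtained by projecting $S_h$, the error is at most $2\varepsilon_h$.

Both $\bar a_h$ and $\varepsilon_h$ are nondecreasing in $h$. Let $h_*$ be the first $h$ with $\bar a_h\ge a_k$, which exists since $\bar a_k=M$. On $\mathcal E$ there are two cases.

Suppose $a_k\le\varepsilon_1$. Then (7) applies to all $h$, and $\|\hat A_h\|\le2C_1\varepsilon_h$. The zero matrix is selected, and the squared error is at most $a_k^2=\min\{a_k^2,\varepsilon_1^2\}$.

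Suppose $a_k>\varepsilon_1$. By (7), $\hat A_{h_*}$ passes the selection test. The selected matrix is thus within $2C_1\varepsilon_{h_*}$ of it, and within $3C_1\varepsilon_{h_*}$ of $A$. If $h_*=1$, then $\varepsilon_{h_*}^2=\min\{a_k^2,\varepsilon_1^2\}$. Otherwise $h=h_*/2$ satisfies $a_k^2>v(h)\varepsilon_h^2$, so

$$
\varepsilon_{h_*}^2\le2\varepsilon_h^2=2\min\{a_k^2/v(h),\varepsilon_h^2\}.
$$

In every case, the squared error of a block of level $k$ is at most

$$
C\max_h\min\Big\{\frac{a_k^2}{v(h)},\varepsilon_h^2\Big\}\le C\min\Big\{a_k^2,\frac{v(k)+\Lambda}{n}\Big\}+C\Lambda^8\phi . \tag{8}
$$

#### 5.1.3 Combining the blocks

The error matrix at one level has at most $6^d$ nonzero blocks in each block row and block column. Its norm is therefore at most $6^d$ times the largest block error. Summing the square roots of (8) over the at most $C\Lambda$ levels gives the last two terms of (5).

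Every candidate lies in $\mathcal A_M$, so the off-diagonal error is always at most $C\Lambda$. Hence $\mathcal E^c$ contributes at most $C\Lambda^2e^{-2\Lambda}\le C/n$. By (6) with $m=1$, a union bound and the truncation at $M_0$, the diagonal contributes at most $C\Lambda/n$. ∎

### 5.2 Proof of Theorem 2

Put $N=n\wedge B$ and $q=q_d$. For the lower bound take $h=k=\lceil cb_0\rceil$ in Theorem 3. For small $c$ we have $a_k^2\ge c'N^{-1/2}$. Since $k$ is polylogarithmic in $N$, the minimum in (2) is at least a constant multiple of $k^d(1/n+k/B)$.

For the upper bound we may assume that $N$ is large. We implement blockwise banding with a bounded number of bits per observation. Let $b=\min\{q,\lceil Cb_0\rceil\}$, with $C$ so large that $a_b^2\le M^2/N$ if $b<q$.

Replace each observation by $\tilde X_i(t)=\lfloor X_i(t)+U_i(t)\rfloor$, where the $U_i(t)$ are independent and uniform on $[0,1)$. Given the data, the rounding errors are independent, centered and bounded. Thus $\tilde X$ satisfies the moment condition in (1) with $M_0+1/4$, and it has the same off-diagonal covariances as $X$.

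For each pair of neighboring $b$-cells, equal cells included, choose a cubic host of side $\min\{2b,q\}$ containing both. It has $w\asymp b^d$ sites. Use $w$ groups of

$$
g=\lfloor\min\{n,cB/b\}/w\rfloor
$$

observations, and assign one group to each site of the host. Every site sends its part of each group to the assigned site, in a signed unary code.

Allot $C'g$ bits to each such packet, and send zeros if it does not fit. Since $\mathbb Ee^{|\tilde X(t)|}\le C$, a packet overflows with probability at most $e^{-g}$ when $C'$ is large. By the routing bound, these transmissions cost at most $Cwbg\le B/2$ bits per edge when $c$ is small.

Each site now forms the Gram matrix of its group. These matrices are summed and broadcast along a spanning tree of the host, at a cost of $Cw^2\log N\le B/2$ bits per edge. This yields the sample covariance of $\tilde X$ for each pair of neighboring cells. Diagonal entries are replaced by the local second moments of $X$, and all remaining entries are set to zero.

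If no packet overflows, the loss in operator norm is at most the sum of three terms: $2\cdot3^d$ times the largest sampling error of a block, the largest diagonal error, and a bias of at most $M/\sqrt N$. By (6) and a union bound, the second moment of this sum is at most

$$
C\,\frac{b^d+\log p}{gw}+\frac CN\le C\Big(\frac{b_0^d}{n}+\frac{b_0^{d+1}}{B}\Big).
$$

Both $\log p$ and $N/g$ are bounded by powers of $\log N$. The probability of any overflow is therefore at most $e^{-\sqrt N}$ for large $N$. The fourth moment of the loss is bounded by a fixed power of $pN$. By the Cauchy–Schwarz inequality, overflows contribute $o(1/N)$. ∎

### 5.3 Proofs of Auxiliary Results

#### 5.3.1 Proof of Lemma 1

Hadar et al. (2019, inequality (10), a consequence of their Theorems 4 and 5) prove the following. Suppose two parties hold the components of any number of independent standard normal pairs with correlation $\rho$, and run an interactive protocol. The divergence between the laws of one party's data and the transcript, under correlation $\rho$ and under correlation zero, is at most $\rho^2$ times the mutual information between the transcript and all the data. That information is at most $L$.

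In our setting, apply invertible linear maps on each side and pad with independent coordinates. The data then consist of independent standard pairs with correlations $0\le\rho_j\le\rho$. Such a pair can be simulated from a $\rho$-correlated pair $(y,y')$ by replacing $y'$ with

$$
(\rho_j/\rho)y'+\sqrt{1-\rho_j^2/\rho^2}\;z,
$$

where $z$ is independent standard normal noise. The same map sends independent pairs to independent pairs. Apply the cited inequality conditionally on the noise and the seed, average, and use the data processing inequality. ∎

#### 5.3.2 Proof of Lemma 2

Put $h_l=\min\{h,q_l\}$ and $v=v(h)$. Cut side $l$ of $H$ into intervals with lengths in $[h_l,2h_l)$. This divides $H$ into a grid of tiles. In the lowest corner of each tile take a box with sides $h_l$, and label its $v$ sites by their relative positions. Split the $N$ rows of $Y$ into $v$ groups of size at most $2N/v$, one for each label.

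*Step 1.* In each tile $Q$, every site holding a column sends group $g$ of that column to the site labeled $g$. By the routing bound, an edge carries at most $Cvh\cdot N/v=ChN$ integers. The receiving site now knows the submatrix $Y_{g,Q}$.

*Step 2.* That site computes $Y_{g,Q}Z_Q$, which has at most $2Nr/v$ entries. For fixed $g$, the sites labeled $g$ form a coarser grid, linked by straight segments. They sum their matrices along a spanning tree of this grid and broadcast the sum, which is $(YZ)_g$.

An edge in direction $l$ determines all but the $l$th coordinate of any label whose segments use it. It therefore serves at most $h$ labels, with at most one segment each. Its load is at most $ChNr/v$.

*Step 3.* Each labeled site computes $Y_{g,Q}^{\mathsf T}(YZ)_g$ and pads it with zeros to size $m\times r$. These matrices sum to $Y^{\mathsf T}YZ$. Summing and broadcasting along a spanning tree of $H$ costs $2rm$ integers per edge.

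Every transmitted number is an entry of $Y$ or a partial sum of an entry of $YZ$ or $Y^{\mathsf T}YZ$. This gives the bound on its modulus. ∎

#### 5.3.3 Proof of Lemma 3

The algorithm is a conditional gradient iteration (Frank and Wolfe, 1956) on a Schatten norm. Jambulapati et al. (2023) used iterative spectral reweighting to recover other structured matrices, such as Laplacians. The step that makes it work for $\mathcal A_a$ is the following inequality.

*A sketching inequality.* Let $W$ be a fixed $m\times m$ matrix and $G$ an $m\times r$ standard Gaussian matrix. With probability at least $1-Ce^{-cr}$,

$$
\|EW\|_{\rm F}\le\frac{C}{\sqrt r}\|EWG\|_{\rm F}+Ca\sqrt{\frac{\log m}{r}}\,\|W\|_{\rm F}\quad\text{for all }E\in\mathcal A_{2a}. \tag{9}
$$

To prove it we use Theorem 1 of Raskutti, Wainwright and Yu (2010). If the $r$ rows of $\Gamma$ are independent $N(0,\Omega)$ vectors in $\mathbb R^m$ with $\max_j\Omega_{jj}\le1$, that theorem gives, with the stated probability,

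$$
\|\Omega^{1/2}x\|\le \frac{C}{\sqrt r}\|\Gamma x\|+C\sqrt{\frac{\log m}{r}}\,\|x\|_1\quad\text{for all }x .
$$

Let $w_j$ be the norm of row $j$ of $W$, and let $W_0$ be $W$ with its nonzero rows normalized. Take $\Gamma=(W_0G)^{\mathsf T}$ and $x_j=E_{ij}w_j$. This bounds the norm of row $i$ of $EW$, with $\|x\|_1=\sum_j|E_{ij}|w_j$. The matrix $(|E_{ij}|)$ has operator norm at most $2a$, and $\|w\|=\|W\|_{\rm F}$. Taking the Euclidean norm over $i$ proves (9).

By Gaussian concentration, we may assume on an event with the same probability bound that

$$
\|WG\|_{\rm F}\le2\sqrt r\,\|W\|_{\rm F},\qquad\|G\|_{\rm F}\le2\sqrt{mr}. \tag{10}
$$

*The norm.* For symmetric $E$, let $\nu(E)=(\operatorname{tr}E^{2\ell})^{1/(2\ell)}$. Then $\|E\|\le\nu(E)\le2\|E\|$. The smoothness inequality of Ball, Carlen and Lieb (1994) gives

$$
\nu(\Delta+E)^2+\nu(\Delta-E)^2\le2\nu(\Delta)^2+2(2\ell-1)\nu(E)^2 .
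$$

Bounding $\nu(\Delta-E)^2$ below by the tangent of $\nu^2$ at $\Delta\ne0$, we obtain

$$
\nu(\Delta+E)^2\le\nu(\Delta)^2+2\,\frac{\operatorname{tr}(\Delta^{2\ell-1}E)}{\nu(\Delta)^{2\ell-2}}+4\ell\,\nu(E)^2. \tag{11}
$$

*The algorithm.* Let $\kappa\ge1$ be the universal constant in (12) below. Set

$$
\gamma=\frac1{32\ell},\qquad A_0=0,\qquad \delta_j=2(a+\varepsilon)(1-\gamma)^{j/2}.
$$

While $\delta_j\ge8\kappa\varepsilon$, write $\Delta=A_j-S$ and $W=\Delta^{\ell-1}$, and perform three steps.

1. Draw a fresh $G$. Use $\ell-1$ successive queries to compute an approximation $Z$ of $WG$. Use one more to obtain an approximation $U$ of $SZ$.
2. Let $F$ minimize $\|FZ-U\|_{\rm F}$ over $\{F\in\mathcal A_a:\nu(F-A_j)\le2\delta_j\}$. Break ties by least Frobenius norm.
3. Set $A_{j+1}=A_j+\gamma(F-A_j)$.

Return the last iterate. It lies in $\mathcal A_a$ by convexity, and the number of queries is as claimed.

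*The analysis.* We show by induction that $\nu(A_j-S)\le\delta_j$, provided (9) and (10) hold at each step. Given the past, $W$ is fixed, so each step fails with probability at most $Ce^{-cr}$. The claim holds for $j=0$. Assume it for $j$, and write $\delta=\delta_j$.

If $\nu(\Delta)\le\delta/2$, then $\nu(A_{j+1}-S)\le\delta/2+2\gamma\delta\le\delta_{j+1}$.

Otherwise $\|\Delta\|\ge\delta/4\ge\varepsilon$. Adding up the errors of the queries, and using (10) and the value of $\eta$, gives

$$
\|Z-WG\|_{\rm F}\le\big\{(\|\Delta\|+\eta)^{\ell-1}-\|\Delta\|^{\ell-1}\big\}\|G\|_{\rm F}\le\frac{\varepsilon}{a+\varepsilon}\sqrt r\,\|W\|_{\rm F}.
$$

In particular $\|Z\|_{\rm F}\le3\sqrt r\|W\|_{\rm F}$.

The matrix $A$ is feasible in step 2, because $\nu(A-A_j)\le\delta+2\varepsilon\le2\delta$. Hence

$$
\|(F-A)Z\|_{\rm F}\le2\|AZ-U\|_{\rm F}\le2(\varepsilon+\eta)\|Z\|_{\rm F}\le12\varepsilon\sqrt r\,\|W\|_{\rm F}.
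$$

Since $\|F-A\|\le2a$, it follows that $\|(F-A)WG\|_{\rm F}\le14\varepsilon\sqrt r\|W\|_{\rm F}$. Apply (9) to $F-A$, and use $r\ge(a/\varepsilon)^2\log m$ and $\|A-S\|\le\varepsilon$. For a universal constant $\kappa$, this gives

$$
\|(F-S)W\|_{\rm F}\le\kappa\varepsilon\|W\|_{\rm F}. \tag{12}
$$

Now $\|\Delta^\ell\|_{\rm F}=\nu(\Delta)^\ell$, and Hölder's inequality gives $\|W\|_{\rm F}\le2\nu(\Delta)^{\ell-1}$. Therefore

$$
\operatorname{tr}\{\Delta^{2\ell-1}(F-S)\}\le\|\Delta^\ell\|_{\rm F}\,\|(F-S)W\|_{\rm F}\le2\kappa\varepsilon\,\nu(\Delta)^{2\ell-1}.
$$

Apply (11) with $E=\gamma(F-A_j)=\gamma\{(F-S)-\Delta\}$. Since $\delta\ge8\kappa\varepsilon$,

$$
\nu(A_{j+1}-S)^2\le(1-2\gamma)\delta^2+4\gamma\kappa\varepsilon\delta+16\ell\gamma^2\delta^2\le(1-\gamma)\delta^2 .
$$

This completes the induction. At termination, $\|\hat A-A\|\le(8\kappa+1)\varepsilon$. ∎
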